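# POLICY IMPROVEMENT IN MARKOV DECISION PROCESSES AND THE EXTINCTION OF POTENTIALS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In an undiscounted Markov decision process (MDP), a policy is improved by a lexicographic test. A few functions of the present policy are computed, and a new action is accepted if its first nonzero increment is positive. For finitely many states the test was justified by Howard [9], Blackwell [1], Miller and Veinott [12] and Veinott [15]. Denardo [4] treated it algebraically. Yasuda [16, Theorems 3 and 4] derived it from potential theory for denumerable chains whose recurrent classes are finite.

Later work admits infinite classes and unbounded rewards. Hordijk and Sladký [6] impose a Liapunov condition. Dekker and Hordijk [2], [3] impose weighted norm conditions on the deviation matrix, or recurrence conditions which imply them. Kadota [10] allows countably many periodic classes, and Hordijk and Yushkevich [7], [8] treat Borel spaces under ergodicity assumptions. All these conditions are sufficient ones, and they provide a Laurent expansion for each stationary policy. It is also known that an undiscounted improvement step can fail by postponing a reward forever. See Strauch [14] and, for deterministic path problems, Ohnishi [13].

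In this paper we find the necessary and sufficient condition, on an arbitrary measurable state space. For bounded functions it is the following.

*The lexicographic improvement principle holds for a Markov kernel if and only if, from every state, every bounded potential almost surely becomes exactly zero along the path.*

The condition is the same for tests of every order (Theorem 3). On a denumerable space it says that a recurrent state is reached with probability one. The classes may be infinite or null recurrent, and no moment of a hitting time is needed (Theorem 1). On a Borel space the condition does not force any decomposition into recurrent classes: we construct a kernel which satisfies it and has no irreducible absorbing set (Theorem 2).

A weighted form of the condition covers unbounded rewards. It is sufficient for any new policy, even a history-dependent one. Only the present policy needs a partial Laurent expansion, and the increase of the reward is found asymptotically (Theorems 4 and 7). For a stationary policy with kernel $P$, the weighted condition is also necessary when the test has order at least three and the weight $V$ has $PV/V$ bounded (Theorem 8). Finally, for bounded data we determine exactly which restrictions of the test make it valid for all chains (Theorems 5 and 9).

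The results are applied to (1) the average case, including average overtaking, (2) the nearly optimal case of [1], and (3) the sensitive discounted case of [12], [15], including Blackwell's criterion. They concern the improvement step. Existence of optimal policies and convergence of the iteration are not treated.

## 2. Potential theory

All sets and functions are measurable. We put $\varepsilon=1-\beta$ for $0<\beta<1$, and limits in $\beta$ are taken as $\beta\uparrow1$. For a random sequence $Z=(Z_t)_{t\ge0}$ in a measurable space, let

$$G_\beta f=\sum_{t\ge0}\beta^t\,\mathbf E f(Z_t),\qquad Gf=G_1f\quad(f\ge0).$$

A set $A$ is *null* if $G1_A=0$. It is *transient* if $A=\{f>0\}$ for some bounded $f\ge0$ with $Gf<\infty$, as in Hopf's decomposition [5]. A *weight* is a finite function $V\ge1$ with $G_\beta V<\infty$ for all $\beta<1$. We write $f=O(V)$ if $f/V$ is bounded.

If $Z$ is the chain $(X_t)$ of a Markov kernel $P$ on $S$, started at $x$, we write $G_\beta f(x)$ and $Gf(x)$. A finite function $p=Gf$ with $f\ge0$ is a *potential*. A function $g$ is *regular* if $Pg=g$ and *superregular* if $Pg\le g$. A set $B$ is *absorbing* if $P(y,B)=1$ for $y\in B$. For $f\ge0$ put $Kf=\sum_{t\ge0}2^{-t-1}P^tf$. Since $G_\beta P^tf\le\beta^{-t}G_\beta f$, we have

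$$\{Kf=0\}=\{Gf=0\},\qquad GKf\le Gf,\qquad G_\beta Kf\le2G_\beta f\quad(\beta\ge2/3). \tag{2.1}$$

The set in (2.1) is absorbing.

**DEFINITION 1.** Let $V$ be a weight. The sequence $Z$ is *$V$-settled* if

$$\varepsilon\,G_\beta(V1_{\{f>0\}})=o(G_\beta f) \tag{2.2}$$

for every bounded $f\ge0$ with $Gf>0$. For $V=1$ we say *settled*. A kernel is settled if its chain is settled from every state.

By passing to $\min(f,1)$, (2.2) extends to unbounded $f$. The choice $f=1$ gives

$$\varepsilon^2G_\beta V\to0. \tag{2.3}$$

**THEOREM 1.** (a) *If $\varepsilon G_\beta V$ is bounded, then $Z$ is $V$-settled if and only if $\varepsilon G_\beta(V1_A)\to0$ for every transient set $A$.*

*In the remaining parts, $Z$ is a Markov chain started at $x$.*

(b) *The chain is settled if and only if, for every bounded potential $p$,*

$$\mathbf P_x\{p(X_t)=0\text{ for all large }t\}=1. \tag{2.4}$$

*In that case (2.4) holds for every potential.*

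(c) *Let $S$ be denumerable and let $T$ be the set of transient states. The chain is settled if and only if it leaves $T$ almost surely. If no null recurrent state is accessible from $x$, it is $V$-settled if and only if*

$$\varepsilon G_\beta(V1_T)(x)\to0\quad\text{and}\quad\varepsilon^2G_\beta V(x)\to0. \tag{2.5}$$

(d) *Suppose that $\varepsilon G_\beta\phi(x)\to\int\phi\,d\Pi$ for all $\phi=O(V)$, where $\Pi$ is a measure which integrates $V$. Then the chain is $V$-settled.*

PROOF. (a) If $Gf=\infty$, then $G_\beta f\to\infty$ and (2.2) is automatic. If $0<Gf<\infty$, then (2.2) says that its left side tends to zero.

(b) Let the chain be settled and let $p=Gf$ be a potential. By (2.1), the set $\{p>0\}$ is transient and its complement is absorbing. So $\mathbf P_x\{p(X_t)>0\}$ is nonincreasing, and its Abel limit is zero by (a). This gives (2.4).

Conversely, assume (2.4) for bounded potentials, and let $f\ge0$ have $Gf(x)<\infty$. The function $q=\min(1,Gf)$ is superregular. Hence $q=p+h$, where $p=G(q-Pq)$ is a bounded potential and $h=\lim P^tq\ge0$ is regular. Since $P^tq(x)\le\sum_{s\ge t}P^sf(x)$, we have $h(x)=0$, and so $h(X_t)=0$ almost surely. By (2.4), $q(X_t)$ vanishes eventually, and so does $f(X_t)$. Now apply (a).

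(c) The set $T$ is transient, because one can choose $f(y)>0$ on $T$ with $\sum_{y\in T}f(y)G1_{\{y\}}(x)<\infty$. A transient set contains no recurrent state accessible from $x$. Also $\varepsilon G_\beta1_T(x)$ tends to the probability of staying in $T$ forever. So (a) gives the first assertion.

The necessity of (2.5) follows from (2.2) and (2.3). Assume (2.5), and let $f$ be as in Definition 1. If $f$ is positive at an accessible positive recurrent state, then $\liminf\varepsilon G_\beta f(x)>0$, and the second limit in (2.5) gives (2.2). Otherwise $\{f>0\}\subset T$ up to a null set, and the first limit gives (2.2).

(d) If $f\ge0$ is bounded and $Gf(x)<\infty$, then $\int f\,d\Pi=0$. Hence $\int V1_{\{f>0\}}\,d\Pi=0$, and (a) applies. ∎

Part (d) applies whenever the resolvent has a Laurent expansion in the $V$-weighted operator norm with a simple pole, in particular under $V$-geometric ergodicity.

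A Harris recurrent kernel is settled as well. Indeed, a bounded potential $p$ always satisfies $p(X_t)\to0$ almost surely, since $p(X_t)$ is a nonnegative supermartingale whose mean tends to zero. Therefore $\{p>0\}$ is negligible for the recurrence measure, and $\{p=0\}$ is reached. In view of (c), one might expect every settled chain to end in a Harris class. This is false.

**THEOREM 2.** *There are a standard Borel space $S$, a Borel strict partial order $\prec$ on $S$ and a Markov kernel $P$ such that*

(a) *$X_{t+1}\prec X_t$ almost surely, from every state;*

(b) *$Pp=0$ for every bounded potential $p$.*

*Thus $P$ is settled, but there is no nonempty absorbing set on which it is $\varphi$-irreducible for some $\varphi$.*

PROOF. A state will be a sequence of decreasing counters, each of which fixes the step size of the next. Later steps of a counter are then negligible beside its first step, so the high counters hardly reveal how much time has passed.

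*Construction.* Put $N_0=0$ and $T_0=1$. For $j\ge1$ define successively

$$M_j=2^jT_{j-1},\quad L_j=M_j^{N_{j-1}+1},\quad N_j=jT_{j-1}L_j,\quad S_j=\prod_{i=1}^j\{0,\dots,N_i\}.$$

Let $\lambda_j$ be the probability on $S_j$ with $\lambda_j(y)$ proportional to $(2^j|S_j|)^{-y_j}$. Then

$$\lambda_j\{y':y'_j>y_j\}\le2^{-j}\lambda_j(y). \tag{2.6}$$

Choose $R_j$ so that each given $y\in S_j$ appears among $R_j$ independent draws from $\lambda_j$ with probability at least $1-2^{-j}$. Put $T_j=R_j(N_j+1)$. The sequence $T_j$ is increasing.

Let $S$ consist of the integer sequences $x=(x_j)_{j\ge1}$ with $0\le x_j\le N_j$ and $x_j/(T_{j-1}L_j)\to\infty$. This is a nonempty Borel set. Write $y\prec x$ if $y_j<x_j$ for all large $j$.

To make a step from $x$, put $x_0=0$ and let $J\ge0$ be the largest index with $x_J=0$. If $J\ge1$, replace the first $J$ coordinates by a draw from $\lambda_J$. We call this a reset of level $J$. For each $k>J$, replace $x_k$ by

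$$\bigl(x_k-\lceil\xi_kM_k^{x_{k-1}+1}\rceil\bigr)^+,$$

where the $\xi_k$ are fresh independent uniform variables on $(0,1)$. The resets of each level use the successive terms of their own independent sequence of draws. For large $k$, coordinate $k$ decreases by at least $1$ and at most $L_k$. So the new point lies in $S$, and (a) holds.

*Return of the low coordinates.* Fix $x$, and take $j$ so large that $x_k>T_{k-1}L_k$ for all $k\ge j$. Up to time $T_j$ the coordinates $k>j$ stay positive, so no reset has level above $j$. A reset of level $j$ then occurs at least once in every $N_j+1$ steps, hence at least $R_j$ times.

Let $Y\in S_j$ be the first $j$ coordinates of $X_1$. Then $Y_j<x_j$, and $Y$ is independent of the draws of level $j$. Let $B$ be the event that $Y$ appears among the first $R_j$ of these draws, before any draw with a larger last coordinate. By (2.6) and the choice of $R_j$,

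$$\mathbf P(B)\ge1-2^{1-j}.$$

On $B$, let $\sigma$ be the time at which this draw first enters the state. Off $B$, put $\sigma=T_j$. In both cases $x_j/L_j\le\sigma\le T_j$. On $B$, the first $j$ coordinates of $X_\sigma$ equal $Y$, and each coordinate $k\ge j$ is less than $x_k$ at the times $1,\dots,\sigma$.

*The high coordinates.* For $k>j$, the first decrement $U_k$ of coordinate $k$ is uniform on $\{1,\dots,m_k\}$, where $m_k=M_k^{x_{k-1}+1}$. On $B$, let $D_k$ be the total decrement of coordinate $k$ from time $1$ to time $\sigma$. Off $B$, put $D_k=0$. Coordinate $k-1$ is at most $x_{k-1}-1$ during these steps, so

$$0\le D_k\le T_jm_k/M_k\le2^{-k}m_k.$$

Let $\mathcal F_k$ be generated by all the draws and uniform variables of levels at most $k$. Then $Y$, $B$ and $\sigma$ are $\mathcal F_j$-measurable, and $U_k+D_k$ is $\mathcal F_k$-measurable. The variable $D_k$ is determined by $\mathcal F_{k-1}$ and the uniform variables of level $k$ used after the first step. Hence $U_k$ is independent of $(\mathcal F_{k-1},D_k)$.

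It follows that the conditional law of $U_k+D_k$ given $\mathcal F_{k-1}$ is within total variation distance $2^{-k}$ of the law of $U_k$. Couple the coordinates one after another. The law of $(Y,(U_k+D_k)_{k>j})$ is then within $\sum_{k>j}2^{-k}=2^{-j}$ of the product law of $(Y,(U_k)_{k>j})$.

*Conclusion.* We have $X_1=(Y,(x_k-U_k)_{k>j})$, and on $B$ we have $X_\sigma=(Y,(x_k-U_k-D_k)_{k>j})$. So a potential with $0\le p\le1$ satisfies

$$Pp(x)\le\mathbf E_xp(X_\sigma)+3\cdot2^{-j}\le\mathbf E_x\sup_{t\ge x_j/L_j}p(X_t)+3\cdot2^{-j}.$$

Let $j\to\infty$. Since $p(X_t)\to0$ almost surely and $x_j/L_j\to\infty$, we obtain (b). By Theorem 1(b), $P$ is settled.

Suppose finally that $P$ is $\varphi$-irreducible on an absorbing set $H$, with $\varphi$ a probability on $H$. By (a), $\varphi\{y:y\prec x\}=1$ for every $x\in H$. Fubini's theorem then gives both $y\prec x$ and $x\prec y$ for almost every pair, which is impossible. ∎

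## 3. Theorems

This section contains the three forms of the improvement principle. The first compares the coefficients of two policies. The second needs no coefficients for the new policy. The third needs no condition on its chain.

Throughout, $n\ge2$. We write $(f_1,\dots,f_n)\ge_l0$ if at each point the first nonzero entry, if there is one, is positive.

**DEFINITION 2.** Let $P$ be a Markov kernel. Let $g_1,\dots,g_n$ be functions with $P^t|g_k|<\infty$ for all $t\ge0$, and let $g_0=0$. Put

$$f_k=(I-P)g_k+Pg_{k-1},\qquad1\le k\le n. \tag{3.1}$$

An absorbing set is *terminal* if it is reached almost surely from every state.

Relation (3.1) is Lemma 1(a) of [16]. There $g_k$ is the difference between the $k$-th reward coefficients of two policies, and $f_k$ is the $k$-th increment in the test. For unbounded functions we use the one-sided condition

$$\inf_{c>0}\ \liminf_{t\to\infty}P^t(g+c)^-(x)=0\qquad(x\in S). \tag{3.2}$$

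It holds if $g$ is bounded below, or if $g^-(X_t)$ is uniformly integrable from each state.

**LEMMA 1.** *Let $P$ be settled. Let $g$ be superregular and satisfy (3.2), with $P^t|g|<\infty$ for all $t$.*

(a) *There is a terminal set $C$ such that $g(X_t)=g(y)$ almost surely for every $t$ and every initial state $y\in C$.*

(b) *If $g\ge0$ on some terminal set, then $g\ge0$ on $S$.*

PROOF. (a) The function $\psi(s)=s-\sqrt{1+s^2}$ is strictly increasing and strictly concave, and $-1-2s^-\le\psi(s)<0$. For $h=\psi(g)$, Jensen's inequality gives $Ph\le\psi(Pg)\le h$. Put $a=h-Ph\ge0$. Then

$$\sum_{s<t}P^sa=h-P^th\le1+2P^tg^-.$$

By (3.2) the right side has a finite lower limit, so $Ga$ is a potential. By Theorem 1(b), $C=\{Ga=0\}$ is terminal. At $y\in C$ we have $Ph(y)=\psi(Pg(y))=h(y)$. This forces $g(X_1)=g(y)$ almost surely. Since $C$ is absorbing, the same holds at all times.

(b) Let $B$ be the terminal set. For every $c>0$ and every $t$,

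$$g(x)\ge P^tg(x)\ge-c\,\mathbf P_x\{X_t\notin B\}-P^t(g+c)^-(x).$$

Let $t\to\infty$ and use (3.2). ∎

**THEOREM 3.** *Let $P$ be a Markov kernel on any measurable space.*

(a) *Suppose that $P$ is settled, that $g_1,\dots,g_{n-1}$ satisfy (3.2), and that $\liminf_tt^{-1}P^tg_n^-=0$ on a terminal set. Then*

$$(f_1,\dots,f_n)\ge_l0\quad\Longrightarrow\quad(g_1,\dots,g_{n-1})\ge_l0. \tag{3.3}$$

(b) *Suppose in addition that $g_n$ satisfies (3.2) and is nonnegative on $W=\{G\sum_k|f_k|=0\}$. Then $(f_1,\dots,f_n)\ge_l0$ implies $(g_1,\dots,g_n)\ge_l0$, and this vector is nonzero at every state outside $W$.*

(c) *If the chain is not settled from $x$, there are bounded $g_1,\dots,g_n$ with $g_k=0$ for $k\ne n-1$, $(f_1,\dots,f_n)\ge_l0$ and $g_{n-1}(x)<0$.*

*Consequently, for each $n\ge2$, (3.3) holds for all bounded functions if and only if $P$ is settled.*

PROOF. (a) Since $f_1\ge0$, the function $g_1$ is superregular. Take $C$ from Lemma 1(a). By the hypotheses, $\liminf t^{-1}P^tg_2^-=0$ on some terminal set. Replace $C$ by its intersection with that set, which is again terminal.

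On $C$ we have $f_1=0$, hence $f_2\ge0$. So for $y\in C$,

$$0\le\sum_{s<t}P^sf_2(y)=g_2(y)-P^tg_2(y)+t\,g_1(y)\le g_2(y)+P^tg_2^-(y)+t\,g_1(y).$$

Dividing by $t$ gives $g_1\ge0$ on $C$. By Lemma 1(b), $g_1\ge0$ on $S$. This settles $n=2$.

As $g_1$ is nonnegative and superregular, the set $\{g_1=0\}$ is absorbing. On it $Pg_1=0$ and $f_1=0$. The restriction of $P$ to this set is settled, and there $(g_2,\dots,g_n)$ satisfies the hypotheses with $n-1$ in place of $n$. Induction completes the proof.

(b) The same induction shows that $S'=\{g_1=\dots=g_{n-1}=0\}$ is absorbing. On $S'$ we have $f_1=\dots=f_{n-1}=0$ and $(I-P)g_n=f_n\ge0$. Lemma 1(a), applied on $S'$, gives a terminal subset of $S'$ on which $f_n=0$. This subset lies in $W$, so Lemma 1(b) gives $g_n\ge0$ on $S'$. The zero set of $g_n$ in $S'$ is absorbing and all the $f_k$ vanish on it. Hence it is contained in $W$.

(c) By Theorem 1(b), there is a bounded potential $p=Gf$ such that $e=\lim_tP^t1_{\{p>0\}}$ is positive at $x$. The function $e$ is regular and vanishes on $\{p=0\}$. Choose $\delta>0$ so small that

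$$g=\delta\,GKf-e \tag{3.4}$$

is negative at $x$, and put $g_{n-1}=g$. Then $f_k=0$ for $k<n-1$, $f_{n-1}=\delta Kf\ge0$ and $f_n=Pg$. By (2.1), the zero set of $f_{n-1}$ is the absorbing set $\{p=0\}$. There $g=0$, and so $f_n=0$. ∎

Parts (a) and (b) extend Theorems 3 and 4 of [16]. In that paper the recurrent classes are finite, and the proofs identify the Cesàro limit of $P^tg$ with the product of $g$ and the Cesàro limit matrix $P^*$. If this identification is valid for $1$ and for the $g_k^-$, with finite values, then the chain leaves $T$ and (3.2) holds. The growth condition on $g_n$ is automatic on finite classes. If the old action is kept on ties, as in [16, Theorem 4], the two policies generate the same process from $W$, so their coefficients agree there.

This identification cannot simply be omitted. By (c), the principle fails if the chain can stay in $T$ forever. Moreover, for the simple random walk on $\{0,1,\dots\}$ absorbed at $0$, the functions $g_1(i)=1-2^{-i}-i$ and $g_2=0$ violate (3.3), although $P^tg_1$ has a finite limit.

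We now drop both (3.1) and the Markov property. Let $Z$ be any random sequence. Let $f_1,\dots,f_n,f_*$ be functions with $(f_1,\dots,f_n)\ge_l0$ outside a null set, and put

$$\Phi_\beta=\sum_{j=1}^n\varepsilon^jG_\beta f_j+\varepsilon^{n+1}G_\beta f_*. \tag{3.5}$$

The *leading index* $k$ is the least $j\le n$ for which $\{f_j\ne0\}$ is not null, with $k=\infty$ if there is none. The counterpart of (3.3) is

$$\liminf\varepsilon^{1-n}\Phi_\beta\ge0. \tag{3.6}$$

**THEOREM 4.** *Let $V$ be a weight. Inequality (3.6) holds for all such $f_1,\dots,f_n,f_*=O(V)$ if and only if $Z$ is $V$-settled. In that case, if $k<n$,*

$$\Phi_\beta=(1+o(1))\,\varepsilon^k\Lambda_\beta,\qquad\Lambda_\beta=G_\beta f_k+\varepsilon G_\beta(f_{k+1}1_{\{f_k=0\}}), \tag{3.7}$$

*and $\liminf\Lambda_\beta\ge Gf_k>0$.*

PROOF. Let $Z$ be $V$-settled. If $k\ge n$, then $\varepsilon^{1-n}\Phi_\beta\ge\varepsilon^2G_\beta f_*$, which tends to zero by (2.3).

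Let $k<n$. Outside a null set, $f_k\ge0$, and $f_{k+1}\ge0$ on $\{f_k=0\}$. Hence $\Lambda_\beta\ge G_\beta f_k$, and $G_\beta f_k\uparrow Gf_k>0$. By (2.2) and (2.3),

$$\varepsilon^{-k}\Phi_\beta-\Lambda_\beta=\varepsilon G_\beta(f_{k+1}1_{\{f_k>0\}})+O(\varepsilon^2G_\beta V)=o(G_\beta f_k).$$

This proves (3.7), and with it (3.6).

Conversely, let $f$ violate (2.2), and put $h=V1_{\{f>0\}}$. After multiplying $f$ by a small positive constant, we have

$$\varepsilon G_\beta h\ge2G_\beta f\quad\text{along a sequence }\beta\uparrow1. \tag{3.8}$$

Take $f_{n-1}=f$, $f_n=-h$ and all the other functions zero. Along this sequence $\varepsilon^{1-n}\Phi_\beta\le-G_\beta f$, so (3.6) fails. ∎

If nothing is known about $Z$, the test itself has to be restricted.

**DEFINITION 3.** Let $\Gamma\subset\mathbb R^n$ be a bounded set of vectors $\gamma\ge_l0$. It is *safe* if, for each $j<n$, the closure of

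$$\{(\gamma_j,\gamma_{j+1}):\gamma\in\Gamma,\ \gamma_1=\dots=\gamma_{j-1}=0\}$$

contains no point $(0,-a)$ with $a>0$.

**THEOREM 5.** *For a bounded set $\Gamma$ of vectors $\gamma\ge_l0$, the following are equivalent.*

(a) *$\Gamma$ is safe.*

(b) *Inequality (3.6) holds for every $Z$, every $(f_1,\dots,f_n)$ with values in $\Gamma$ outside a null set, and every bounded $f_*$.*

*In that case $k<n$ implies $\liminf\varepsilon^{-k}\Phi_\beta\ge Gf_k>0$.*

PROOF. Let $\Gamma$ be safe. The case $k\ge n$ is treated as in Theorem 4. Let $k<n$ and $\eta>0$. By compactness there is $\delta>0$ such that, outside a null set, $f_k<\delta$ implies $f_{k+1}\ge-\eta$. Hence $f_{k+1}\ge-\eta-Mf_k$ for some constant $M$, and

$$\varepsilon^{-k}\Phi_\beta\ge(1-M\varepsilon)G_\beta f_k-\eta-O(\varepsilon).$$

Let $\beta\uparrow1$ and then $\eta\downarrow0$.

If $\Gamma$ is not safe, choose $j<n$, $a>0$ and vectors $\gamma^{(t)}\in\Gamma$ whose first $j-1$ entries vanish, such that

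$$\sum_t\gamma^{(t)}_j<a,\qquad\gamma^{(t)}_{j+1}\to-a. \tag{3.9}$$

Take $Z_t=t$ and $f_i(t)=\gamma^{(t)}_i$. For any bounded $f_*$ we get $\varepsilon^{-j}\Phi_\beta\to\sum_t\gamma_j^{(t)}-a<0$. Since $j\le n-1$, (3.6) fails. ∎

## 4. Policy improvements of MDP

Consider an MDP with arbitrary measurable state and action spaces, reward $r$ and transition kernel $Q$. Functions of the state are also regarded as functions of the state-action pair. Fix an initial state $x$.

The *old policy* is stationary and deterministic. It has kernel $\tilde P$, resolvent $\tilde G_\beta$, reward $\tilde r$ and discounted value $\tilde v_\beta=\tilde G_\beta\tilde r(x)$. The *new policy* $\pi$ may be randomized and history-dependent. Let $Z_t$ be its state-action pair at time $t$, and let $v_\beta=G_\beta r$.

**ASSUMPTION 1.** There are functions $u_0=0,u_1,\dots,u_n$ of the state and a weight $V$ for $Z$ such that $r$, $u_j$ and $Q|u_j|$ are $O(V)$, $\tilde G_\beta|u_j|(x)<\infty$ for $\beta<1$, and

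$$(I-\tilde P)u_j+\tilde Pu_{j-1}=\delta_{j2}\,\tilde r\quad(1\le j\le n),\qquad\varepsilon^2\tilde G_\beta\tilde Pu_n(x)\to0. \tag{4.1}$$

The equations in (4.1) are the evaluation equations (3.2) of [16] for the old policy. If $r$ and the $u_j$ are bounded, all the other requirements hold with $V=1$. Put

$$f_j=\delta_{j2}\,r+Qu_j-u_j-Qu_{j-1}\quad(1\le j\le n),\qquad f_*=-Qu_n. \tag{4.2}$$

We say that $\pi$ *passes the test of order $n$* if $(f_1,\dots,f_n)(Z_t)\ge_l0$ almost surely for all $t$. The test vector of the old action is zero. The quantity $\Phi_\beta$ and the leading index $k$ are defined as in Section 3.

### 4.1. Discounted case

The link with Section 3 is a truncated form of the comparison identity of [12], [15].

**LEMMA 2.** *Under Assumption 1,*

$$\varepsilon^2(v_\beta-\tilde v_\beta)=\Phi_\beta+\varepsilon^{n+1}\tilde G_\beta\tilde Pu_n(x). \tag{4.3}$$

PROOF. Let $U=\sum_{j\le n}\varepsilon^ju_j$. By (4.2),

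$$\varepsilon^2r+\beta QU-U=\sum_{j\le n}\varepsilon^jf_j+\varepsilon^{n+1}f_*. \tag{4.4}$$

The series $G_\beta(\beta QU-U)$ converges absolutely and telescopes to $-U(x)$. Hence $\varepsilon^2v_\beta=U(x)+\Phi_\beta$. For the old policy the same computation gives $\varepsilon^2\tilde v_\beta=U(x)-\varepsilon^{n+1}\tilde G_\beta\tilde Pu_n(x)$. Subtracting gives (4.3). ∎

### 4.2. Average case

Put $s_N^{(0)}=\mathbf Er(Z_N)-\tilde P^N\tilde r(x)$ and $s_N^{(m)}=\sum_{t\le N}s_t^{(m-1)}$.

**THEOREM 6.** *Under Assumption 1, let $\pi$ pass the test of order $n$ and let $Z$ be $V$-settled. Suppose also that $\sup_t\mathbf EV(Z_t)<\infty$ and $\tilde P^tu_n(x)=o(t)$. Then*

$$\liminf_{N\to\infty}N^{-1}s_N^{(n-1)}\ge0. \tag{4.5}$$

For $n=2$ this is improvement of the average reward. For $n\ge3$ it is improvement in the $(n-1)$-fold average overtaking sense.

PROOF. Divide (4.3) by $\varepsilon^{n+1}$ and compare the coefficients of $\beta^N$. This gives

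$$s_N^{(n-1)}=\sum_{j=1}^n\sum_{t\le N}\binom{N-t+n-j}{n-j}\mathbf Ef_j(Z_t)+o(N).$$

If $k\ge n$, the double sum is nonnegative. Otherwise put $d=n-k\ge1$ and divide by $\binom{N+d}{d}$. The terms with $j\ge k+2$ and the remainder tend to zero. By Fatou's lemma, the term $j=k$ has lower limit at least $Gf_k>0$. The term $j=k+1$ is at least

$$-\frac cN\sum_{t\le N}\mathbf E\,(V1_{\{f_k>0\}})(Z_t)$$

for some constant $c$. This expression is bounded, which suffices if $Gf_k=\infty$. If $Gf_k<\infty$, it tends to zero by (2.2), taken at $\varepsilon=1/N$. In both cases $s_N^{(n-1)}>0$ for large $N$. ∎

### 4.3. Nearly optimal and sensitive discounted cases

**THEOREM 7.** *Under Assumption 1, let $\pi$ pass the test of order $n$ and let $Z$ be $V$-settled. Then*

$$\liminf\varepsilon^{3-n}(v_\beta-\tilde v_\beta)\ge0. \tag{4.6}$$

*If $k<n$, then $v_\beta>\tilde v_\beta$ for all $\beta$ near $1$, and*

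$$v_\beta-\tilde v_\beta=(1+o(1))\,\varepsilon^{k-2}\bigl\{G_\beta f_k+\varepsilon G_\beta(f_{k+1}1_{\{f_k=0\}})\bigr\}. \tag{4.7}$$

PROOF. By (4.1), the last term of (4.3) is $o(\varepsilon^{n-1})$. Apply Theorem 4. ∎

Inequality (4.6) is the $(n-3)$-discount preference of [15]. The nearly optimal case is $n=3$.

Formula (4.7) takes the place of the decomposition in [16] of the increment into a potential and a regular function. It remains valid when the new policy has no Laurent expansion. For example, let the old policy earn nothing, and let $\pi$ be the simple random walk on the integers, started at $0$ and earning $1$ at $0$. Then the increment is $(1-\beta^2)^{-1/2}$.

**COROLLARY 1.** *Suppose that the hypotheses of Theorem 7 hold for every $n$, with one sequence $(u_j)$ and with weights which may depend on $n$. Suppose that, almost surely, the action at time $t$ is the old one whenever all the $f_j(Z_t)$ vanish. Then either $\pi$ follows the old policy almost surely, or $v_\beta>\tilde v_\beta$ for all $\beta$ near $1$.*

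PROOF. If some set $\{f_j\ne0\}$ is not null, apply Theorem 7 with $n>j$. Otherwise the old action is always used. ∎

We turn to necessity. The examples rest on the following construction.

Let a kernel $P$ and functions $r,u_1,\dots,u_n$ on $S$ be given. Write

$$\sum_{j=1}^n\varepsilon^{j-2}u_j(y)=\sum_{t\ge0}\beta^tc_t(y).$$

Each $c_t$ is a linear combination of the $u_j$, and $c_t=u_1$ for $t\ge n-1$. Take the state space $S\times\{0,\dots,n-1\}$, and identify $S$ with $S\times\{0\}$. At $(y,t)$ the old action pays $c_t(y)$ and leads to $(y,\min(t+1,n-1))$. On $S$ there is a second action, with kernel $P$ and reward $r$, which $\pi$ always uses.

At every state, $\varepsilon^2$ times the old value is a polynomial in $\varepsilon$ of degree at most $n$ without constant term. On $S$ its coefficients are the given $u_j$. Comparing coefficients in the discounted evaluation equation gives (4.1), with $\tilde Pu_n=0$.

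If $r$ and all the $u_j$ vanish on a $P$-absorbing set, we may let the old policy use $(P,r)$ on that set, and none of this changes. Finally, suppose that $V$ is a weight for the $P$-chain from $x$ and that $PV$, $r$ and the $u_j$ are $O(V)$. Then Assumption 1 holds with $V(y,t)=V(y)$.

**THEOREM 8.** *Let $P$ be a Markov kernel, and let $V$ be a weight for its chain from $x$ with $PV=O(V)$. Suppose that this chain is not $V$-settled. Let $n\ge3$, or let $n=2$ and $V=1$. Then there is an MDP on $S\times\{0,\dots,n-1\}$, with at most two actions in each state and satisfying Assumption 1, such that*

(a) *the new policy is stationary and has kernel $P$ on $S$;*

(b) *it passes the test of order $n$, and differs from the old policy only where its test vector is nonzero;*

(c) *inequality (4.6) is false.*

PROOF. For $n=2$ and $V=1$, take $g$ from (3.4) and put $r=0$, $u_1=-g$, $u_2=0$. The test vector is $(\delta Kf,Pg)\ge_l0$. It vanishes exactly on the absorbing set $\{p=0\}$, where we let the two policies agree. Moreover $\varepsilon(v_\beta-\tilde v_\beta)=g(x)<0$.

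Let $n\ge3$, and let $f$ violate (2.2). By (2.1), $Kf$ violates it too, so we may assume that $\{f=0\}$ is absorbing. Put $h=V1_{\{f>0\}}$ and rescale $f$ so that (3.8) holds. With $m=n-3$, $D=P-I$ and $\rho=\varepsilon/\beta$, define

$$r=D^mf-D^{m+1}h,\qquad\hat v=(1+\rho)\Bigl\{\sum_{i=0}^{m}\rho^iD^{m-i}h-\sum_{i=0}^{m-1}\rho^iD^{m-1-i}f\Bigr\}.$$

Since $I-\beta P=\beta(\rho I-D)$ and $\beta(1+\rho)=1$, the sums telescope and

$$r-(I-\beta P)\hat v=\rho^m(f-\rho h). \tag{4.8}$$

Let $u_j$ be the Taylor coefficient of $\varepsilon^j$ in $\varepsilon^2\hat v$. The functions $r$ and $u_j$ are $O(V)$ and vanish on $\{f=0\}$. Use the construction above, letting the policies agree on $\{f=0\}$.

By (4.4) and (4.8), the test vector consists of the first $n$ coefficients of $\varepsilon^2\rho^m(f-\rho h)$. It therefore equals $(0,\dots,0,f,mf-h)$, which proves (b).

Apply $G_\beta$ to (4.8). Since $\rho\ge\varepsilon$, along the sequence in (3.8) we have

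$$v_\beta-\hat v(x)=\rho^mG_\beta(f-\rho h)(x)\le-\varepsilon^{n-3}G_\beta f(x).$$

As $\tilde v_\beta=\hat v(x)+O(\varepsilon^{n-1})$ and $Gf(x)>0$, (c) follows. ∎

### 4.4. Arbitrary chains

When the new chain is not known to be settled, improvement can still be secured by a safe test or by randomization. Mixing the old policy with a new one goes back at least to Kakade and Langford [11], in the discounted case. Here the mixing probability depends on the leading increment.

**THEOREM 9.** (a) *Under Assumption 1, let $r$ and the $u_j$ be bounded. Suppose that the test vectors $(f_1,\dots,f_n)(Z_t)$ lie almost surely in a fixed safe set. Then (4.6) holds, and $v_\beta>\tilde v_\beta$ for $\beta$ near $1$ if $k<n$.*

(b) *Let $\Gamma$ be a bounded set of vectors $\gamma\ge_l0$ which is not safe. There is a denumerable MDP satisfying Assumption 1 with bounded $r$ and $u_j$, in which the test vectors along a stationary policy lie in $\Gamma$ and (4.6) fails.*

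(c) *Let $r$ and the $u_j$ be bounded and satisfy (4.1). Let a deterministic stationary policy have a test vector $\ge_l0$ at each state $y$, with first nonzero entry $\ell(y)$. Put $\ell(y)=0$ if the vector vanishes. Let $\pi$ use the action of this policy with probability $\alpha(y)=\min(1,\ell(y))$, and the old action otherwise. Then (4.6) holds at every initial state. Moreover, $v_\beta>\tilde v_\beta$ for $\beta$ near $1$ at every initial state where one of the first $n-1$ entries is nonzero.*

PROOF. (a) Combine Lemma 2 with Theorem 5.

(b) Take $\gamma^{(t)}$ as in (3.9). Passing to a subsequence, we may assume that $|\gamma^{(t)}-\gamma|\le2^{-t}$ for some vector $\gamma$. Then $\gamma_1=0$. Let $P$ be the shift $t\mapsto t+1$, let $r=0$, and put

$$\hat U(t)=-\sum_{i=1}^n\varepsilon^{i-1}\gamma_i-\sum_{i=1}^n\varepsilon^i\sum_{s\ge0}\beta^s\bigl(\gamma_i^{(t+s)}-\gamma_i\bigr).$$

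This function is analytic in $\varepsilon$ and bounded uniformly in $t$ on $|\varepsilon|\le1/2$. It vanishes at $\varepsilon=0$, and

$$(\beta P-I)\hat U(t)=\sum_{i=1}^n\varepsilon^i\gamma_i^{(t)}.$$

Its Taylor coefficients $u_1,\dots,u_n$ are therefore bounded. In the construction preceding Theorem 8, they give the test vector $\gamma^{(t)}$ at state $t$. By Lemma 2 and the proof of Theorem 5, (4.6) fails at $x=0$.

(c) Regard the mixture as a single action. The old action has test vector zero, so the mixture has test vector $\gamma=\alpha\cdot(f_1,\dots,f_n)$. Suppose that $\gamma_1=\dots=\gamma_{j-1}=0$, where $j<n$. If $\gamma_j=0$, then $\gamma_{j+1}\ge0$. If $\gamma_j>0$, then $\gamma_j=\alpha\ell\ge\alpha^2$. In both cases

$$\gamma_{j+1}\ge-\sqrt{\gamma_j}\,\sup|f_{j+1}|.$$

So these vectors form a safe set, and (a) applies. ∎
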